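\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Stochastic comparisons of maxima in circular $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We couple the circular $\beta$-ensembles with one log-correlated Gaussian field. Over any fixed countable set, with any fixed drift bounded above, the maximum of $\sqrt\beta$ times the real or imaginary part of the log-characteristic polynomial differs from the Gaussian maximum by an error whose $L^1$ norm is bounded in terms of $\beta$ only. In particular, up to a bounded error, these maxima obey the Sudakov-Fernique inequality, and without drift a change of $\beta$ only multiplies them by a coefficient.
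\end{abstract}

\section{Introduction}

In \cite{Ped}, V. Pedreira compared the Tracy-Widom laws at two values $\beta<\beta'$ of the parameter. The variable $TW_\beta$ dominates $\alpha TW_{\beta'}$ exactly when $\alpha$ lies between $(\beta'/\beta)^{1/3}$ and $(\beta'/\beta)^{2/3}$. J. Baslingker \cite{Bas} then found versions for finite Hermite and Laguerre ensembles. The proof in \cite{Ped} works because the stochastic Airy operator of \cite{RRV} writes every $TW_\beta$ as the supremum of one Gaussian process, multiplied by $\beta^{-1/2}$, plus a drift. The extreme statistics of the bulk, such as the largest deviation of the eigenvalue count and the largest value of the characteristic polynomial, are suprema of processes that are not Gaussian. In this paper we show that, for the circular ensembles, they have a representation of the same kind up to a bounded error. This section reviews what is known and states the results. Section \ref{background} introduces the two fields, Section \ref{proofsection} proves the theorem, and Section \ref{corsection} derives its corollaries.

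Let $\TT=\RR/\ZZ$, with distance $d$, and let $e(w)=e^{2\pi\ii w}$. The circular $\beta$-ensemble C$\beta$E$_n$ consists of $n$ points $y_1,\dots,y_n\in\TT$ with density proportional to $\prod_{j<k}|e(y_j)-e(y_k)|^\beta$. Its log-characteristic polynomial is
\[
\log\chi_n(x)=\sum_{j=1}^n\log(1-e(x-y_j)),\qquad \log(1-e(u))=\log|2\sin\pi u|+\ii\pi\left(\{u\}-\tfrac12\right),
\]
where $\{u\}$ is the fractional part. For $\omega\in\{1,\ii,-\ii\}$ we write
\[
X^\omega_{n,\beta}(x)=\re(\omega\log\chi_n(x)).
\]
Thus $X^1_{n,\beta}=\log|\chi_n|$. The field $X^{\ii}_{n,\beta}=-X^{-\ii}_{n,\beta}=-\im\log\chi_n$ is the centered counting function: for $x<x'\le x+1$,
\begin{equation}\label{count}
X^{\ii}_{n,\beta}(x')-X^{\ii}_{n,\beta}(x)=\pi\big(\#\{j:y_j\in(x,x']\}-n(x'-x)\big).
\end{equation}

At a single point, these fields are asymptotically Gaussian with variance $\beta^{-1}\log n$; see \cite{Kil} for the counting function. For the whole circle, Fyodorov, Hiary and Keating \cite{FHK} predicted the maximum of $\log|\chi_n|$ at $\beta=2$ by analogy with log-correlated Gaussian fields. Arguin, Belius and Bourgade \cite{ABB} proved the first term of the prediction, and Paquette and Zeitouni \cite{PZ1} the second. Chhaibi, Madaule and Najnudel \cite{CMN} proved for every $\beta$ and each $\omega$ that
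\begin{equation}\label{cmn}
\sqrt\beta\,\sup_{\TT}X^\omega_{n,\beta}-m(n)\ \text{ is tight},\qquad m(L)=\sqrt2\left(\log L-\tfrac34\log\log L\right),
\end{equation}
and Paquette and Zeitouni \cite{PZ2} obtained convergence in law. Holcomb and Paquette \cite{HP} found the leading order of the largest deviation of the counting function in the Sine$_\beta$ process. Lambert and Paquette \cite{LP} used a comparison with Gaussian fields to obtain the leading order of the maximum in Hermitian ensembles.

The proofs of \eqref{cmn} and its refinements carry out, for the non-Gaussian field, the barrier estimates known for branching random walks. Such estimates depend on the geometry of the set over which one maximizes. Still, for a point and for the whole circle the answer is the same: it is $\beta^{-1/2}$ times the answer for a Gaussian field. We prove that this holds for every set, by a comparison that does not compute either maximum.

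Let $\xi_1,\xi_2,\dots$ be independent complex random variables with independent standard normal real and imaginary parts, and set
\begin{equation}\label{defG}
G(w)=\sum_{k\ge1}\frac{\xi_k}{\sqrt k}\,e(kw)\quad(\im w>0),\qquad g^\omega_n(x)=\re\big(\omega\, G(x+\ii/n)\big).
\end{equation}
The field $g_n^\omega$ is the log-correlated Gaussian field on the circle, smoothed at the scale of the mean spacing. Its law does not depend on $\omega$. Our main result is the following comparison.

\begin{theorem}\label{main}
For every $\beta>0$ there are a constant $C_\beta$ and a coupling of the ensembles C$\beta$E$_n$, $n\ge2$, with $G$ that has the following property. For all $n\ge2$ and $\omega\in\{1,\ii,-\ii\}$, every deterministic nonempty finite or countable set $T\subset\TT$, and every deterministic $c:T\to\RR$ that is bounded above,
\[
\EE\left|\,\sup_{x\in T}\left(\sqrt\beta\,X^\omega_{n,\beta}(x)+c(x)\right)-\sup_{x\in T}\big(g^\omega_n(x)+c(x)\big)\right|\le C_\beta .
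\]
\end{theorem}

The set and the drift may depend on $n$ in any way. Arcs are included, because the fields are right-continuous. The error cannot tend to zero, since otherwise \eqref{count} would make the number of points in an arc of length $1/n$ asymptotically a nondegenerate Gaussian. Nor can the theorem come from a uniform approximation of one field by the other. Over a distance $1/n$ the field $X^{\ii}_{n,\beta}$ drops by at most $\pi$, while the largest such drop of $g_n^{\ii}$ is unbounded as $n\to\infty$.

Since $G$ does not involve $\beta$, we obtain a bulk counterpart of the theorem of \cite{Ped}. It is an equality up to a bounded error, where \cite{Ped} has an exact inequality, and only one coefficient is possible. In the corollaries, $n,n'\ge2$, the phases $\omega,\omega'$ belong to $\{1,\ii,-\ii\}$, and all sets, drifts and measures are deterministic.

\begin{corollary}\label{corbeta}
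Let $\beta,\beta',\alpha>0$. The ensembles with parameters $\beta$ and $\beta'$ can be coupled so that
\[
\EE\left|\sup_TX^\omega_{n,\beta}-\alpha\sup_TX^\omega_{n,\beta'}\right|
\]
is bounded uniformly in $n$ and in the nonempty countable set $T$ if and only if $\alpha=(\beta'/\beta)^{1/2}$.
\end{corollary}

Gaussian comparison inequalities now pass to random matrices. The next statement compares different sets, sizes and temperatures, and also the real part with the imaginary part.

\begin{corollary}\label{corSF}
Let $x_1,\dots,x_p,x'_1,\dots,x'_p\in\TT$ and $A\ge1$ satisfy
\[
1+n'd(x'_s,x'_t)\le A\,(1+n\,d(x_s,x_t))\qquad\text{for all }s,t.
\]
Then, for all $\beta,\beta'>0$ and $c\in\RR^p$,
\[
\EE\max_t\left(\sqrt{\beta'}\,X^{\omega'}_{n',\beta'}(x'_t)+c_t\right)\le\EE\max_t\left(\sqrt{\beta}\,X^{\omega}_{n,\beta}(x_t)+c_t\right)+C_\beta+C_{\beta'}+C(1+\log A),
\]
where $C$ is an absolute constant.
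\end{corollary}

Free energies agree with the Gaussian ones as well, uniformly through the freezing transition.

\begin{corollary}\label{corfree}
In the coupling of Theorem \ref{main}, for every $\lambda>0$ and every probability measure $\mu$ on $\TT$,
\[
\EE\left|\frac1\lambda\log\int e^{\lambda\sqrt\beta X^\omega_{n,\beta}}d\mu-\frac1\lambda\log\int e^{\lambda g^\omega_n}d\mu\right|\le C_\beta .
\]
\end{corollary}

Finally, we extend \eqref{cmn} to arcs of all mesoscopic lengths, and we find the discrepancy of Sine$_\beta$ up to a bounded error. Normalize Sine$_\beta$ to have intensity one, and let $N(t)$ be its number of points in $(0,t]$.

\begin{corollary}\label{corarc}
For every $\beta>0$ there is a constant $C'_\beta$ such that the following hold.

(a) For $3\le L\le n/2$ there is a standard normal variable $Z$, defined in the coupling of Theorem \ref{main}, with
\[
\EE\left|\sqrt\beta\sup_{[0,L/n]}X^\omega_{n,\beta}-m(L)-\sqrt{\log(n/L)}\,Z\right|\le C'_\beta .
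\]

(b) For $L\ge3$,
\[
\EE\left|\sup_{0\le s\le t\le L}\big|N(t)-N(s)-(t-s)\big|-\frac{2\sqrt2}{\pi\sqrt\beta}\left(\log L-\frac34\log\log L\right)\right|\le C'_\beta .
\]
\end{corollary}

Applied to two half circles, part (a) recovers \eqref{cmn}. Our proof uses none of the results on maxima of random matrix fields quoted above.

\section{Verblunsky coefficients and log-correlated Gaussian fields}\label{background}

Throughout, $C$ and $O(1)$ stand for absolute constants unless we say otherwise, and $C_\beta$ for a constant that depends only on $\beta$. Their values may change from line to line.

\subsection{The coupling}

Put $a_k=\beta(k+1)/2$. Let $\gamma_0,\gamma_1,\dots$ and $\eta$ be independent, where $\gamma_k$ has density $\frac{a_k}{\pi}(1-|z|^2)^{a_k-1}$ on the unit disc and $\eta$ is uniform on the unit circle. Starting from $\Phi_0=\Phi_0^*=1$, run the Szeg\H{o} recursion
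\[
\Phi_{k+1}=z\Phi_k-\bar\gamma_k\Phi^*_k,\qquad \Phi^*_{k+1}=\Phi^*_k-\gamma_kz\Phi_k .
\]
The polynomial $\Phi_k^*$ has degree at most $k$, equals $1$ at the origin, and has no zeros in the closed unit disc. The function $B_k=z\Phi_k/\Phi_k^*$ is a finite Blaschke product, and
\begin{equation}\label{blaschke}
B_0=z,\qquad B_{k+1}=z\,\frac{B_k-\bar\gamma_k}{1-\gamma_kB_k}.
\end{equation}
We always take $z=e(w)$ with $\im w\ge0$, and we write
\[
S_k(w)=\log\Phi_k^*(z)=\sum_{j<k}\log(1-\gamma_jB_j(z)),\qquad \cF_k=\sigma(\gamma_0,\dots,\gamma_{k-1}).
\]
Since each $\gamma_j$ is rotation invariant, $S_k(w)$ is a martingale.

We use two known facts. The first is the theorem of Killip and Nenciu \cite{KN}, in the form used in \cite{KS,CMN}: the zeros of $\Phi_{n-1}^*-\eta z\Phi_{n-1}$ are the points $e(y_j)$ of a C$\beta$E$_n$. We define the ensembles in this way, so that away from the points $y_j$
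\begin{equation}\label{chiS}
\log\chi_n(x)=S_{n-1}(x)+\log\big(1-\eta B_{n-1}(e(x))\big).
\end{equation}
The second is due to Chhaibi and Najnudel \cite{CN}: for every $\beta>0$, the martingale $S_k$ converges almost surely, locally uniformly in $\im w>0$, and $\sqrt\beta S_\infty$ has the law of $G$ in \eqref{defG}. (The limit is Gaussian because the traces of powers of the ensemble are asymptotically Gaussian \cite{JM}.) The coupling in Theorem \ref{main} is
\[
G=\sqrt\beta\,S_\infty .
\]

We need three ways to smooth at scale $1/n$. For a holomorphic function $f(w)=\sum_{k\ge1}f_ke(kw)$ on the upper half plane, let
\[
f^0(x)=f(x+\ii/n),\qquad f^+(x)=n\int_{\Pi_x}f(w)\,dw,\qquad f^-(x)=f^+(x-1/n).
\]
Here $\Pi_x$ is the polygonal path through $x$, $x+\ii/n$, $x+(1+\ii)/n$ and $x+1/n$. If $f$ is continuous up to the real line, then $f^+(x)$ and $f^-(x)$ are its averages over $[x,x+1/n]$ and $[x-1/n,x]$. For $f=G$ the integral converges absolutely almost surely and in $L^2$, because $\EE|G(w)|^2$ grows only logarithmically as $\im w\to0$.

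\subsection{Gaussian estimates}

Fix $n$ and $\omega$, and let $g^a=\re(\omega G^a)$ for $a\in\{0,+,-\}$, so that $g^0=g_n^\omega$. The operation $f\mapsto f^a$ multiplies $f_k$ by $\rho^a_k$, where $\rho_k^0=e^{-2\pi k/n}$ and $\rho_k^\pm=\int_0^1e(\pm ku/n)\,du$. In all three cases $|\rho_k^a-1|\le2\pi k/n$ and $|\rho^a_k|\le\min(1,n/k)$. Therefore
\begin{align}
\EE\big(g^a(x)-g^{a'}(x')\big)^2&=\sum_{k\ge1}\frac{|\rho_k^ae(kx)-\rho_k^{a'}e(kx')|^2}{k}=\sum_{k\le n}\frac{2-2\cos2\pi k(x-x')}{k}+O(1)\notag\\
&=2\log(1+n\,d(x,x'))+O(1).\label{incr}
\end{align}
Using $|e(kx)-e(kx')|^2\le4\pi k\,d(x,x')$, we also get
\begin{equation}\label{local}
\EE\big(g^a(x)-g^{a}(x')\big)^2\le8\pi n\,d(x,x').
\end{equation}

For a finite vector $u$ and $\lambda>0$, let $F_\lambda(u)=\lambda^{-1}\log\sum_ke^{\lambda u_k}$. This is a convex function of $u$ and a nonincreasing function of $\lambda$. Since $\sum e^{2\lambda u_k}\le e^{\lambda\max u}\sum e^{\lambda u_k}$,
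\begin{equation}\label{sandwich}
2F_{2\lambda}(u)-F_\lambda(u)\le\max_ku_k\le F_\lambda(u).
\end{equation}
We use the following form of Gaussian interpolation \cite{Kah,Cha}. If $Y,Y'$ are centered Gaussian vectors, $K\ge0$, and $\EE(Y_s-Y_t)^2\le\EE(Y'_s-Y'_t)^2+K$ for all $s,t$, then for every deterministic $c$
\begin{equation}\label{interp}
\EE F_\lambda(Y+c)\le\EE F_\lambda(Y'+c)+\lambda K/4.
\end{equation}
With $K=0$ and $\lambda\to\infty$ this is the Sudakov-Fernique inequality. We also use Gaussian concentration: if the coordinates of $Y$ have variance at most $\sigma^2$, then $\EE e^{\lambda\max Y}\le\exp(\lambda\EE\max Y+\lambda^2\sigma^2/2)$.

Our reference field is the modified branching random walk of Bramson and Zeitouni \cite{BZ}, taken on $\ZZ_n=\ZZ/n\ZZ$. Write $|k-l|$ for the cyclic distance, let $J=\lfloor\log_2n\rfloor-1$, and let $W_k^j$ be independent standard normal variables. Define
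\[
\Gamma_k=\sum_{j=0}^J\Gamma_k^j,\qquad\Gamma_k^j=2^{-j/2}\left(W^j_k+W^j_{k+1}+\dots+W^j_{k+2^j-1}\right).
\]
The layers $\Gamma^j$ are independent. Since $2^J\le n/2<2^{J+1}$,
\begin{equation}\label{layers}
\Cov(\Gamma_k^j,\Gamma_l^j)=\left(1-2^{-j}|k-l|\right)_+ ,
\end{equation}
and the field $H=\sqrt{\log2}\,\Gamma$ satisfies
\begin{equation}\label{Hincr}
\EE(H_k-H_l)^2=2\log(1+|k-l|)+O(1).
\end{equation}

\section{Proof of Theorem \ref{main}}\label{proofsection}

We will see that, after smoothing, the remainder $S_\infty-S_{n-1}$ has bounded conditional exponential moments at each point. This compares the two fields through $F_\lambda$ for any fixed $\lambda$, but with an error that grows with $\lambda$. By \eqref{sandwich}, two fixed values of $\lambda$ are enough to compare the maxima, provided that $F_\lambda$ is within a bounded distance of the maximum for the Gaussian field. We begin by proving this, uniformly in the set and the drift.

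\subsection{Near maxima with an arbitrary drift}

Ding and Zeitouni \cite{DZ} showed that the number of points within $y$ of the maximum of the two-dimensional Gaussian free field grows exponentially in $y$, using precise estimates of the maximum. With an arbitrary drift we have no formula for the maximum. We work instead with the probability that a given point is the maximizer. The comparison of a face of a polyhedron with the region behind it, in \eqref{behind} below, is in the spirit of Nazarov's bound on Gaussian perimeter \cite{Naz}.

\begin{proposition}\label{near}
For every $n\ge2$, nonempty $I\subset\ZZ_n$, $c\in\RR^I$ and $y\ge0$,
\[
\EE\,\#\Big\{k\in I:\ \Gamma_k+c_k\ge\max_{l\in I}(\Gamma_l+c_l)-y\Big\}\le5e^{7y}.
\]
\end{proposition}

\begin{proof}
We may assume $|I|\ge2$. The vector $\Gamma$ is nondegenerate, because the layer $\Gamma^0$ has independent coordinates. Let $p_k(c)$ be the probability that $\Gamma+c$ attains its maximum over $I$ at $k$. The function $p_k$ is smooth and positive, and it is nonincreasing in $c_l$ for $l\ne k$. It does not change when a constant is added to $c$. It is the Gaussian measure of a translate of a convex set, so it is log-concave by Pr\'ekopa's theorem \cite{Pre}.

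Fix $k\in I$. The sets $A_j=\{l\in I:2^j\le|l-k|<2^{j+1}\}$, $0\le j\le J$, partition $I\setminus\{k\}$. Let
\[
Q_k(c)=\sum_{j=0}^J4^{-j}\sum_{l\in A_j}p_l(c).
\]
We claim that, for every $c$,
\begin{equation}\label{claim}
p_k(c)\ge Q_k(c)\quad\Longrightarrow\quad\partial_k\log p_k(c)\le7.
\end{equation}
Assume $p_k\ge Q_k$. For $l\neq k$ let $\nu_l=-\partial_l\log p_k\ge0$, and put
\[
t_j=\sum_{l\in A_j}\nu_l,\qquad u_j=t_j+\dots+t_J.
\]
Invariance under adding constants gives $\partial_k\log p_k=u_0$. We will show that $t_j$ is very small when $u_j$ is large.

Fix $j$. Let $Z=(j+1)^{-1/2}(\Gamma_k^0+\dots+\Gamma_k^j)$, which is standard normal, and let $v_l=\Cov(\Gamma_l,Z)$. By \eqref{layers},
\[
v_k=\sqrt{j+1},\qquad 0\le v_l<v_k\ \text{ for }l\ne k,\qquad v_l=0\ \text{ for }|l-k|\ge2^j.
\]
Write $\Gamma+c=U+Zv$, with $U$ independent of $Z$. Up to a null set, $k$ is the maximizer exactly when $Z>\tau$, where
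\[
\tau=\max_{l\in I\setminus\{k\}}\frac{U_l-U_k}{v_k-v_l}.
\]
The difference of two of these ratios is a nonzero linear form in $\Gamma+c$. Hence the index $\kappa$ that attains $\tau$ is almost surely unique. Let $\varphi$ be the standard normal density and $\Psi(x)=\int_x^\infty\varphi$. Then $p_k=\EE\Psi(\tau)$, and differentiation in $c_l$ gives
\[
p_k\,\nu_l\,(v_k-v_l)=\EE[\varphi(\tau);\kappa=l].
\]
Summing over $l\in A_j$, and then over all $l\ne k$, we obtain
\begin{equation}\label{faces}
p_kt_j\le\EE[\varphi(\tau);\kappa\in A_j],\qquad \mu:=\frac{\EE\varphi(\tau)}{p_k}\ge\sqrt{j+1}\,u_j.
\end{equation}
We split the first expectation according to whether $\tau>\mu/2$.

Suppose that $\kappa\in A_j$. At $Z=\tau$, both $k$ and $\kappa$ attain the maximum. Lowering $Z$ leaves the coordinate $\kappa$ fixed and raises no other coordinate. So $\kappa$ is a maximizer whenever $Z<\tau$. Since $Z$ is independent of $(\tau,\kappa)$,
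\begin{equation}\label{behind}
\tfrac12\,\PP(\kappa\in A_j,\ \tau\ge0)\le\sum_{l\in A_j}p_l\le4^jp_k .
\end{equation}
It follows that
\begin{equation}\label{part1}
\EE[\varphi(\tau);\kappa\in A_j,\tau>\mu/2]\le2\varphi(\mu/2)\,4^jp_k\le4^je^{-\mu^2/8}p_k.
\end{equation}

For the other part, note that $s\mapsto\EE\Psi(\tau+s)=p_k(c-sv)$ is log-concave, with logarithmic derivative $-\mu$ at $s=0$. Thus $\EE\Psi(\tau+\mu/2)\le e^{-\mu^2/2}p_k$. The Mills ratio bound $\varphi(x)\le(1+x_+)\Psi(x)$ holds for all real $x$. For $\tau\le\mu/2$ it gives
\[
\varphi(\tau)=e^{\mu\tau/2+\mu^2/8}\varphi(\tau+\mu/2)\le(1+\mu)e^{3\mu^2/8}\Psi(\tau+\mu/2).
\]
Therefore
\begin{equation}\label{part2}
\EE[\varphi(\tau);\tau\le\mu/2]\le(1+\mu)e^{-\mu^2/8}p_k.
\end{equation}
Combining \eqref{faces}, \eqref{part1} and \eqref{part2} with the inequality $(2+\mu)e^{-\mu^2/16}\le4$, we get
\[
t_j\le4^j(2+\mu)e^{-\mu^2/8}\le4^{j+1}e^{-\mu^2/16}\le\left(4e^{-u_j^2/16}\right)^{j+1}.
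\]
In particular, $t_j\le2^{-j-1}$ whenever $u_j>6$. The sequence $u_j$ is nonincreasing, so the $t_j$ with $u_j\le6$ add up to at most $6$. Hence $u_0\le7$, which proves \eqref{claim}.

Now let $P(y)$ be the value of $p_k$ after $c_k$ is raised by $y$. This is the probability that $k$ belongs to the set in the statement. Raising $c_k$ does not increase $Q_k$. So \eqref{claim} shows that $(\log P)'(y)\le7$ whenever $P(y)\ge Q_k(c)$, and consequently
\[
P(y)\le\max\big(p_k(c),Q_k(c)\big)\,e^{7y}.
\]
It remains to sum over $k$. We have $\sum_kp_k=1$. A given $l$ lies in the set $A_j$ for at most $2^{j+1}$ choices of $k$, so $\sum_kQ_k\le\sum_j4^{-j}2^{j+1}\le4$.
\end{proof}

Write
\[
\mm(c)=\EE\max_{k\in I}(H_k+c_k).
\]
Since $7/\sqrt{\log2}<9$, the expected number of points within $y$ of the maximum of $H+c$ is at most $5e^{9y}$. Thus
\[
\EE\sum_{k\in I}e^{-10(\max(H+c)-H_k-c_k)}\le\int_0^\infty10e^{-10y}\cdot5e^{9y}\,dy=50.
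\]
By Jensen's inequality, for all $I$ and $c$,
\begin{equation}\label{frozen}
\mm(c)\le\EE F_{20}(H+c)\le\EE F_{10}(H+c)\le\mm(c)+1.
\end{equation}

\subsection{Other Gaussian fields}

We call the arcs $[k/n,(k+1)/n)$, $k\in\ZZ_n$, the cells. Consider a finite index set $D$, positions $x_t\in\TT$ for $t\in D$, not necessarily distinct, and a drift $c\in\RR^D$. Let $D_k$ be the set of indices whose position lies in the cell $k$, and let $I=\{k:D_k\neq\emptyset\}$. For $k\in I$ choose an index $t(k)\in D_k$ at which $c$ is largest, and put $\hat c_k=c_{t(k)}$. For a vector $Y$ indexed by $D$, put $\hat Y_k=Y_{t(k)}$.

\begin{lemma}\label{gauss}
Let $(Y_t)_{t\in D}$ be a centered Gaussian vector and $K\ge1$. Write
\[
\Delta_{st}=\EE(Y_s-Y_t)^2-2\log(1+n\,d(x_s,x_t)).
\]

(a) If $\Delta_{st}\le K$ for all $s,t$, and $\EE\max_{D_k}Y\le K$ for all $k\in I$, then $\EE\max_D(Y+c)\le\mm(\hat c)+CK$.

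(b) If $|\Delta_{st}|\le K$ for all $s,t$, then $|\EE F_\lambda(\hat Y+\hat c)-\mm(\hat c)|\le CK$ for $\lambda=10,20$, and $\EE\max_D(Y+c)\ge\mm(\hat c)-CK$.
\end{lemma}

\begin{proof}
If $s\in D_k$ and $t\in D_l$, then $n\,d(x_s,x_t)$ differs from $|k-l|$ by at most $1$. So by \eqref{Hincr},
\begin{equation}\label{closeH}
\EE(Y_s-Y_t)^2=\EE(H_k-H_l)^2+\Delta_{st}+O(1).
\end{equation}
The first assertion of (b) follows from \eqref{interp}, used in both directions, and \eqref{frozen}. The second then follows from the lower bound in \eqref{sandwich}.

For (a), choose $K'\le CK$ so that the last two terms of \eqref{closeH} add up to at most $K'$. Let $Y^{(k)}$ be copies of $Y$ and let $Z_k$ be standard normal, all independent of each other and of $H$. For $t\in D_k$ put
\[
Y'_t=H_k+\varepsilon_t,\qquad\varepsilon_t=Y^{(k)}_t-Y^{(k)}_{t(k)}+\sqrt{K'}Z_k.
\]
Within a cell, the increments of $Y'$ and $Y$ have the same variance. Between cells, those of $Y'$ have the larger variance. Hence $\EE\max(Y+c)\le\EE\max(Y'+c)$. The variable $\varepsilon^*_k=\max_{D_k}\varepsilon$ has mean at most $K$, and each $\varepsilon_t$ has variance at most $2K'$. By concentration, $\EE e^{10\varepsilon_k^*}\le e^{CK}$. Jensen's inequality, conditionally on $H$, now gives
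\[
\EE\max(Y'+c)\le\EE F_{10}(H+\hat c+\varepsilon^*)\le\EE F_{10}(H+\hat c)+CK,
\]
and \eqref{frozen} completes the proof.
\end{proof}

Fix a finite set $T\subset\TT$ and a drift $c$ on $T$. For a function $f$ write
\[
M(f)=\max_{x\in T}(f(x)+c(x)),
\]
and let $\mm=\mm(\hat c)$, where $D=T$. By \eqref{local} and the Sudakov-Fernique comparison with Brownian motion, the expected maximum of each $g^a$ over a finite subset of a cell is at most $C$. By \eqref{incr}, the differences $g^a(x)-g^{a'}(x)$ have bounded variance. So the same bound holds for the maximum over a cell of the three fields together. We can therefore apply Lemma \ref{gauss}, with an absolute $K$, to each $g^a$ and also to the family $g^a(x)$ indexed by $T\times\{0,+,-\}$. The drift $\hat c$ is the same in all cases, and we get
\[
\EE M(g^a)\ge\mm-C,\qquad\EE\max_aM(g^a)\le\mm+C.
\]
It follows that
\begin{equation}\label{three}
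|\EE M(g^a)-\mm|\le C,\qquad\EE|M(g^a)-M(g^0)|\le C,\qquad a\in\{0,+,-\}.
\end{equation}

\subsection{The remainder}

Let $\cF=\cF_{n-1}$ and
\[
R(w)=S_\infty(w)-S_{n-1}(w)=\sum_{k\ge n-1}\log(1-\gamma_kB_k(z)).
\]
Exponential moments of this remainder are also studied in \cite{CN}. We need the following bound, which is uniform in the past $\cF$.

\begin{lemma}\label{remainder}
For every $\beta>0$ and $s\ge1$ there are $n_0$ and $C_*$, depending only on $\beta$ and $s$, with the following property. If $n\ge n_0$, $0<v=\im w\le1/n$, and $\zeta$ is a complex number with $|\zeta|\le s$, then almost surely
\[
\EE\left[e^{\re(\zeta R(w))}\,\middle|\,\cF\right]\le C_*(nv)^{-C_*|\zeta|^2}.
\]
\end{lemma}

\begin{proof}
The constants $C_1,\dots,C_4$ below depend only on $\beta$ and $s$. Let
\[
\ell_k=\log(1-\gamma_kB_k(z)),\qquad b_k=|B_k(z)|^2\le1,\qquad \Lambda_j=\sum_{k\ge j}\frac{b_k}{k+1}.
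\]
We have $\EE[\ell_k|\cF_k]=0$ and $|\ell_k|\le|B_k|\log\frac1{1-|\gamma_k|}$. Put $q=2s+2$, and choose $n_0\geq 2$ with $a_{n_0-1}\ge2q$. For $k\ge n_0-1$,
\[
\EE\frac{|\gamma_k|^2}{(1-|\gamma_k|)^{q}}\le2^q\,\EE\frac{|\gamma_k|^2}{(1-|\gamma_k|^2)^{q}}=\frac{2^qa_k}{(a_k-q)(a_k-q+1)}\le\frac{2^{q+2}}{a_k}.
\]
Together with $e^u\le1+u+u^2e^{|u|}$, this gives
\[
\EE\left[e^{2\re(\zeta\ell_k)}\,\middle|\,\cF_k\right]\le\exp\left(\frac{C_1|\zeta|^2b_k}{k+1}\right).
\]
The associated supermartingale and Fatou's lemma show that $\EE[\exp(2\re(\zeta R)-C_1|\zeta|^2\Lambda_{n-1})|\cF]\le1$. By Cauchy-Schwarz,
\begin{equation}\label{CS}
\EE\left[e^{\re(\zeta R)}\,\middle|\,\cF\right]\le\EE\left[e^{C_1|\zeta|^2\Lambda_{n-1}}\,\middle|\,\cF\right]^{1/2}.
\end{equation}

To bound $\Lambda_{n-1}$, let $\rho=|z|^2=e^{-4\pi v}$. From \eqref{blaschke},
\[
1-\frac{b_{k+1}}\rho=\frac{(1-|\gamma_k|^2)(1-b_k)}{|1-\gamma_kB_k|^2}.
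\]
The average of $|1-\gamma_kB_k|^{-2}$ over the phase of $\gamma_k$ is at least $1$, and $\EE|\gamma_k|^2\le1/a_k$. Hence $\EE[b_{k+1}|\cF_k]\le\rho(b_k+1/a_k)$, and for $k\ge j$
\[
\EE[b_k|\cF_j]\le\rho^{k-j}+\sum_{l=j}^{k-1}\frac{\rho^{k-l}}{a_l}.
\]
Dividing by $k+1$ and summing over $k\geq j$, we find
\[
\EE[\Lambda_j|\cF_j]\le\frac{1+2/\beta}{(j+1)(1-\rho)}\le\frac{C_2}{(j+1)v}.
\]
Let $\delta=1/(2C_1s^2)$, $C_3=\max(1,C_2/\delta)$ and $h=\lceil C_3/v\rceil\ge n$. Then $\EE[\Lambda_j|\cF_j]\le\delta$ for all $j\ge h$. Bound $\Lambda_h^p$ by $p!$ times the sum over ordered indices $h\le k_1\le\dots\le k_p$, and condition successively, starting from the last index. This gives $\EE[\Lambda_h^p|\cF_h]\le p!\,\delta^p$, so
\[
\EE\left[e^{C_1s^2\Lambda_h}\,\middle|\,\cF_h\right]\le2.
\]
The remaining terms satisfy $\Lambda_{n-1}-\Lambda_h\le1+\log(h/n)\le C_4+\log(1/(nv))$. Inserting both bounds in \eqref{CS} proves the lemma.
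\end{proof}

Take $s=1+100\sqrt\beta$, so that $n_0$ depends only on $\beta$. We claim that, for $n\ge n_0$,
\begin{equation}\label{expR}
\EE\left[e^{\re(\zeta R^a(x))}\,\middle|\,\cF\right]\le C_\beta,\qquad|\zeta|\le20\sqrt\beta,\quad x\in\TT,\quad a\in\{0,+,-\}.
\end{equation}
For $a=0$ this is the lemma. For $a=+$, parametrize $\Pi_x$ at constant speed by $u\in[0,3]$. Then
\[
R^+(x)=\int_0^3\sigma(u)R(w(u))\,du,\qquad|\sigma(u)|=1,\qquad n\im w(u)=\theta(u):=\min(u,1,3-u).
\]
The function $1/(5\sqrt{\theta(u)})$ is a probability density on $[0,3]$. By Jensen's inequality and Lemma \ref{remainder}, applied with $5\sqrt{\theta(u)}\,\sigma(u)\zeta$ in place of $\zeta$,
\[
\EE\left[e^{\re(\zeta R^+(x))}\,\middle|\,\cF\right]\le\int_0^3C_*\,\theta(u)^{-25C_*|\zeta|^2\theta(u)}\frac{du}{5\sqrt{\theta(u)}}.
\]
This is at most $C_\beta$, because $\theta^{-\theta}$ is bounded on $(0,1]$. The case $a=-$ is a translate, and \eqref{expR} follows.

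\subsection{Comparison of the two maxima}

We keep the finite set $T$, the drift $c$, and the notation $M$ and $\mm$. Suppose first that $n\ge n_0$. Put
\[
X=\sqrt\beta\,X^\omega_{n,\beta},\qquad V^a=\sqrt\beta\,\re(\omega S_{n-1}^a),\qquad r^a=\sqrt\beta\,\re(\omega R^a).
\]
Then $g^a=V^a+r^a$, and $V^a$ is $\cF$-measurable. By \eqref{expR}, for every $x$,
\begin{equation}\label{r}
\EE\left[e^{20|r^a(x)|}\,\middle|\,\cF\right]\le C_\beta .
\end{equation}

We start with a lower bound in expectation. Let $\lambda\in\{10,20\}$, and restrict the fields to the chosen point of each cell. Conditional Jensen's inequality and \eqref{r} give
\[
\EE\left[F_\lambda(\hat g^++\hat c)\,\middle|\,\cF\right]\le F_\lambda(\hat V^++\hat c)+C_\beta .
\]
On the other hand, convexity gives $F_\lambda(\hat g^++\hat c)\ge F_\lambda(\hat V^++\hat c)+\sum_k\pi_k\hat r_k^+$, where the gradient $(\pi_k)$ of $F_\lambda$ at $\hat V^++\hat c$ is an $\cF$-measurable probability vector. By \eqref{r} the last sum has mean at least $-C_\beta$. Together with Lemma \ref{gauss}(b), these bounds show that
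\[
\left|\EE F_\lambda(\hat V^++\hat c)-\mm\right|\le C_\beta,\qquad\lambda=10,20.
\]
From \eqref{sandwich} we conclude that $\EE M(V^+)\ge\mm-C_\beta$.

The process $X$ is stationary, because the ensemble is rotation invariant. Moreover, the last term of \eqref{chiS} has mean zero given $\cF$, so
\[
\EE\left[\int_0^1X(x+u/n)\,du\,\middle|\,\cF\right]=V^+(x).
\]
Since $M$ is convex, we obtain, using \eqref{three} in the last step,
\begin{equation}\label{lower}
\EE M(X)=\EE\int_0^1M\big(X(\cdot+u/n)\big)\,du\ge\EE M(V^+)\ge\EE M(g^0)-C_\beta .
\end{equation}

For the upper bound, we claim that for each $\omega$ there is $a\in\{0,+,-\}$ such that
\begin{equation}\label{pointwise}
X(x)\le V^a(x)+C_\beta\qquad\text{for all }x.
\end{equation}
Let $\omega=1$. By \eqref{chiS}, $\log|\chi_n(x)|\le\log|\Phi_{n-1}^*(e(x))|+\log2$. The polynomial $\Phi_{n-1}^*(z)$ is a product of fewer than $n$ factors $1-bz$ with $|b|<1$. For $|u|\le1$ and $0<\rho<1$,
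\[
|1-\rho u|^2-\rho|1-u|^2=(1-\rho)(1-\rho|u|^2)\ge0.
\]
Taking $\rho=e^{-2\pi/n}$ gives $\re S_{n-1}(x)\le\re S_{n-1}(x+\ii/n)+\pi$. This proves \eqref{pointwise} with $a=0$.

Let $\omega=\ii$. By \eqref{count}, $X(x)\le X(x+u/n)+\pi\sqrt\beta$ for $0\le u\le1$. Average over $u$, and note that the last term of \eqref{chiS} has imaginary part in $[-\pi/2,\pi/2]$. This proves \eqref{pointwise} with $a=+$. For $\omega=-\ii$, the same argument with $x-u/n$ proves it with $a=-$.

Choose an $\cF$-measurable maximizer $x^*\in T$ of $V^a+c$. By \eqref{pointwise},
\[
M(X)\le M(V^a)+C_\beta\le M(g^a)+|r^a(x^*)|+C_\beta .
\]
Since $x^*$ is $\cF$-measurable, \eqref{r} gives $\EE|r^a(x^*)|\le C_\beta$. Using \eqref{three} once more, we get
\begin{equation}\label{upper}
\EE\big(M(X)-M(g^0)\big)_+\le C_\beta .
\end{equation}
As $|u|=2u_+-u$, inequalities \eqref{lower} and \eqref{upper} yield $\EE|M(X)-M(g^0)|\le C_\beta$.

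If $n<n_0$, subtract a constant from $c$ so that its maximum is $c(x_0)=0$. Then $X(x_0)\le M(X)\le2n\sqrt\beta$ and $|M(g^0)|\le\sup_\TT|g^0|$. The variable $X(x_0)$ is integrable and its law does not depend on $x_0$. So the same bound holds for these finitely many $n$, after we enlarge $C_\beta$.

Finally, let $T$ be countable and $c$ bounded above. Both suprema are finite, and they are the increasing limits of the maxima over finite sets that exhaust $T$. Fatou's lemma completes the proof of Theorem \ref{main}. \qed

\section{Proofs of the corollaries}\label{corsection}

\begin{proof}[Proof of Corollary \ref{corbeta}]
Sample $G$, and then sample the ensembles with parameters $\beta$ and $\beta'$ independently from their conditional laws given $G$. By Theorem \ref{main},
\[
\sup_TX^\omega_{n,\beta}-\alpha\sup_TX^\omega_{n,\beta'}=\left(\frac1{\sqrt\beta}-\frac\alpha{\sqrt{\beta'}}\right)\sup_Tg_n^\omega+\text{an error bounded in }L^1,
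\]
uniformly in $n$ and $T$. This proves that $\alpha=(\beta'/\beta)^{1/2}$ works. Conversely, the mean of the left side is the same in every coupling. For dense $T$ we have $\EE\sup_Tg^\omega_n\to\infty$, by \eqref{incr} and Sudakov's minoration. So the coefficient on the right must vanish.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corSF}]
If a point is repeated, only its largest drift matters. So Theorem \ref{main} lets us replace the two fields by $Y_t=g_{n'}^{\omega'}(x'_t)$ and $g_n^\omega(x_t)$, at a cost of $C_\beta+C_{\beta'}$. Give the index $t$ the position $x_t$. By \eqref{incr} and the hypothesis, $Y$ satisfies $\Delta_{st}\le2\log A+C$.

If $s$ and $t$ lie in the same $D_k$, then $n'd(x'_s,x'_t)\le2A$. So the points $x_t'$ with $t\in D_k$ occupy at most $CA$ cells of length $1/n'$, at mutual cyclic distances at most $CA$. Apply Lemma \ref{gauss}(a) to these points at scale $1/n'$, with zero drift. The expected maximum of $p$ centered Gaussians of variance at most $\sigma^2$ is at most $\sigma\sqrt{2\log p}$. Using this for the increments of the reference field, and \eqref{Hincr}, we get $\EE\max_{D_k}Y\le C(1+\log A)$.

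Lemma \ref{gauss}(a) at scale $1/n$ now gives $\EE\max(Y+c)\le\mm(\hat c)+C(1+\log A)$. By Lemma \ref{gauss}(b), $\mm(\hat c)\le\EE\max_t(g_n^\omega(x_t)+c_t)+C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corfree}]
Suppose first that $\mu$ has finitely many atoms $x_t$, with masses $\mu_t$. Let $\psi_t$ be independent standard Gumbel variables, shifted to have mean zero. For every function $f$,
\[
\frac1\lambda\log\int e^{\lambda f}d\mu=\EE_\psi\max_t\left(f(x_t)+\frac{\log\mu_t+\psi_t}\lambda\right).
\]
Apply Theorem \ref{main} for each value of $\psi$ and average. For general $\mu$, use the empirical measures of an independent sample from $\mu$. The law of large numbers, conditionally on the fields, and Fatou's lemma give the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corarc}]
We use the following theorem of Acosta \cite{Aco}. Suppose that $(Y_t)_{t\in[0,1]}$ is a continuous centered Gaussian process such that
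\[
\left|\Cov(Y_s,Y_t)+\log\max(|s-t|,1/L)\right|\le K,\qquad\EE(Y_s-Y_t)^2\le KL|s-t|.
\]
Then $|\max Y-m(L)|$ has an exponential tail for all large $L$, with constants that depend only on $K$. For bounded $L$, comparison with Brownian motion bounds $\EE|\max Y|$. Thus $\EE|\max Y-m(L)|$ is bounded in terms of $K$ for all $L\ge3$.

The covariance of $\re(\omega G(w))$ and $\re(\omega G(w'))$ is $-\log|1-e(w-\bar w')|$. Let $Z'=\re(\omega G(\ii L/n))$. Its variance, and its covariance with $g^\omega_n(x)$ for $0\le x\le L/n$, are both $\log(n/L)+O(1)$. Together with \eqref{local}, this shows that $Y_t=g_n^\omega(tL/n)-Z'$ satisfies Acosta's conditions with an absolute $K$. If $Z$ is $Z'$ divided by its standard deviation, then $\EE|Z'-\sqrt{\log(n/L)}\,Z|\le C$. Part (a) now follows from Theorem \ref{main}.

For (b), let $\mathcal D_n(L)$ be the supremum in the statement, computed for the rescaled points $ny_j$. By \eqref{count},
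\[
\pi\mathcal D_n(L)=\sup_{[0,L/n]}X^{\ii}_{n,\beta}+\sup_{[0,L/n]}X^{-\ii}_{n,\beta}.
\]
The variables $Z$ constructed for $\omega=\ii$ and $\omega=-\ii$ are opposite, so they cancel in this sum. Hence $\EE|\pi\sqrt\beta\,\mathcal D_n(L)-2m(L)|\le C_\beta$ for $n\ge2L$. As $n\to\infty$, the rescaled points converge in law to Sine$_\beta$ \cite{KS,Nak,VV}. The discrepancy on $[0,L]$ is continuous at every configuration with no point at $0$ or $L$. So $\mathcal D_n(L)$ converges in law to the discrepancy of Sine$_\beta$, and Fatou's lemma proves (b).
\end{proof}

\end{document}
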